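\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf #1.}}
\def\tO{\widetilde O}
\def\eps{\varepsilon}
\def\v{\boldsymbol}
\def\E{{\bf E}}
\def\Pz{{\bf P}_{\!z}}
\def\cZ{{\cal Z}}

\begin{document}
\title{\bf Subquadratic Bayesian Regression of\\ Piecewise Constant Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Hutter's dynamic program for Bayesian piecewise constant regression needs time
$O(k_{max}n^2)$ for $n$ data points, which is cubic if the number of segments
is unrestricted. We give deterministic subquadratic algorithms for models with
a scalar level and smooth bounded log-densities. They reach accuracy $\eps$,
rounding errors included, at a cost polylogarithmic in $1/\eps$. In time
$\tO(n^{8/5})$ we obtain the evidence of \emph{every} segment number with
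\emph{relative} error $\eps$, and the break probabilities and regression curve
for any one segment number. If the prior on the segment number drops by at most
a polynomial factor per step, e.g.\ if it is uniform on $1,\dots,n$, then time
$\tO(n)$ suffices for the total evidence, the posterior of the segment number
in total variation, and the break probabilities and regression curve at an
approximate mode. The results cover the Gaussian model if the standardized data
and the signal-to-noise ratio are polylogarithmically bounded. They cover
Cauchy noise on arbitrary data if the Cauchy level prior is truncated to
polylogarithmic width.
\end{abstract}
\tableofcontents
\newpage

%===============================================================
\section{Introduction}\label{secInt}
%===============================================================

A piecewise constant function is observed with noise at $n$ locations. Its
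number of segments $k$, its boundaries and its levels are unknown. Hutter
\cite{Hutter} computes the Bayesian evidence, the posterior of $k$, the break
probabilities and the regression curve in time $O(k_{max}n^2)$, where $k_{max}$
bounds $k$. His default prior has $k_{max}=n$, so the default cost is $O(n^3)$.

\paradot{Main results}
Suppose that the levels range over an interval on which the log-prior and the
log-likelihood of each observation are bounded and well approximated by
polynomials of low degree (Section~\ref{secGM}). We prove the following
worst-case time bounds for accuracy $\eps$. In this overview the bound and the
degree are polylogarithmic, and $\tO$ hides powers of $\log(n/\eps)$.
\begin{center}
\begin{tabular}{|l|c|c|l|}\hline
prior on $k$ & \cite{Hutter} & here & error in $P(k|\v y)$\\\hline
arbitrary & $O(n^3)$ & $\tO(n^{8/5})$ & relative, every $k$\\
zero beyond $k_{max}$ & $O(k_{max}n^2)$ & $\tO(n\min\{k_{max},n^{3/5}\})$
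  & relative, every $k$\\
uniform on $1,\dots,n$ & $O(n^3)$ & $\tO(n)$ & total variation\\\hline
\end{tabular}
\end{center}
Each bound includes the evidence, an approximate mode $\hat k$, and the break
probabilities and regression curve with error band given $\hat k$. The last
bound is optimal up to the hidden factors, since the output has length $n$. The
separate distributions of all $\hat k$ boundaries form a larger table. It costs
$\tO(n\hat k)$ in general and $\tO(n\sqrt{\hat k})$ for the uniform prior.

Two things are given up. The recursion of \cite{Hutter} accepts any table of
single segment evidences, whereas we need smoothness to avoid reading its
$\Theta(n^2)$ entries. It is also exact in real arithmetic once that table is
known, whereas we compute a prescribed number of digits.

\paradot{The method}
It is natural to replace the constraint on $k$ by a charge $\theta$ per
segment. But the log-evidence is not concave in $k$. For instance, a bump in
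the data may gain little from one break and much from two, so that some $k$ are
very improbable under every charge. We show that for each $k$ there is a charge
$\theta=\tO(n/k)$ under which $k$ has probability at least about $e^{-2\theta}$
(Section~\ref{secEv}). Hence $\tO(\theta)$ bits of precision reveal its
evidence. At this charge the model can be replaced by a hidden Markov model
with only $\tO(\sqrt\theta)$ states per position (Section~\ref{secSS}).
Multiplying its polynomial transfer matrices in a tree treats all $k$ with a
similar charge at once, in time $\tO(n\theta^{3/2})$ (Section~\ref{secMany}).
Small $k$ are handled by the classical recursion, accelerated to $\tO(n)$ per
step (Section~\ref{secFew}). The two costs meet at $k=n^{3/5}$.

\paradot{Comparison to other work}
Exact Bayesian recursions for change points go back to Yao \cite{Yao} and Barry
and Hartigan \cite{BH}. They take time $O(n^2)$ if the boundaries form a
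renewal process and are not counted. With a prior on $k$ they take time
$O(k_{max}n^2)$ \cite{Fearnhead,Hutter,RLR}, and recent work \cite{Solari}
uses the same recursions. Faster online methods prune or merge candidate change
points \cite{AM,FL,YFG}, but do not provide the evidence of every $k$. For a
fixed finite set of levels, counting chains need time proportional to
$nk_{max}$ \cite{THY}, which is still quadratic for $k_{max}=n$. We know of no
earlier subquadratic bound for the evidences of all segment numbers, even in
the Gaussian model.

\paradot{Borrowed ideas}
The relation between penalties and the concave hull is familiar in change point
detection \cite{HEF}. Our exchange argument adapts the path swapping used for
$k$-link paths \cite{AST}. Discarding a segment or level because a split would
be better is the principle of \cite{KFE,MHRF}. We use the block structure of
hierarchical matrices \cite{Hackbusch}, the determinant doubling argument known
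from linear bandits \cite{APS}, and convolution trees as in \cite{Tarlow}.
Lemma~\ref{lemBF} is the butterfly scheme \cite{CDY} for a positive kernel.
Lemma~\ref{lemMul} is a form of van der Hoeven's stable multiplication
\cite{vdH}; see also \cite{BC,Bui}. We prove these two lemmas only to have the
exact error bounds that we need.

%===============================================================
\section{The General Model}\label{secGM}
%===============================================================

\paradot{Setup}
We use the model of \cite{Hutter} with fixed hyper-parameters and $n\ge2$. The
segment number has prior $P(k)$. Given $k$, all $\binom{n-1}{k-1}$
segmentations $0=t_0<\dots<t_k=n$ are equally likely. The levels
$\mu_1,\dots,\mu_k$ are independent with density $P(\mu)$. Position
$t\in(t_{p-1},t_p]$ has level $\mu'_t=\mu_p$, and given the levels the
observations $y_t$ are independent with densities $P(y_t|\mu'_t)$.

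\paradot{Smoothness assumption (S)}
Let $0<\eps\le\frac1{10}$ and $D,M\ge1$. The levels lie in an interval,
rescaled to $U=[0,1]$. We are given constants $c_1,\dots,c_n$ and polynomials
$\ell_0,\dots,\ell_n$ of degree at most $D$ such that on $U$
\begin{align*}
 |\log P(\mu)-\ell_0(\mu)|&\le\tfrac{\eps}{100n}, & |\ell_0(\mu)|&\le D,\\
 |\log P(y_t|\mu)-c_t-\ell_t(\mu)|&\le\tfrac{\eps}{100n}, &
 |\ell_t(\mu)|&\le M\qquad(1\le t\le n).
\end{align*}
The data need not come from the model, and the likelihood need not be unimodal.

\paradot{Cost model}
Put $N=nM$. From now on $\tO$ hides a fixed polynomial in $D$ and
$\log(N/\eps)$. We count bit operations on a random access machine. The $c_t$
and the coefficients of the $\ell_t$ are dyadic rationals of $\tO(1)$ bits. A
\emph{float} has an exponent and, unless stated otherwise, a mantissa of
$\tO(1)$ bits. The $P(k)$ are given as floats.

\paradot{Polynomial log-densities}
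Replacing the densities by $e^{\ell_0}$ and $e^{c_t+\ell_t}$ changes every
joint density by a factor within $e^{\pm\eps/50}$. So evidences and posterior
probabilities change by a relative amount of at most $\eps/20$. We make this
replacement and omit the common factor $e^{\sum c_t}$. Note that
$\frac12\le\int_Ue^{\ell_0}\le2$. We fix
\[ \delta=c\,\eps/n^3 \]
with a small absolute constant $c$. All further errors will be $O(n^2\delta)$.

\paradot{Standard tools}
A polynomial $g$ of degree $D$ satisfies Markov's inequality
$\max_V|g'|\le2D^2\max_V|g|/|V|$ on an interval $V$. A trigonometric polynomial
of degree $D$ satisfies Bernstein's inequality $\max|g'|\le D\max|g|$
\cite{BE}. Fej\'er's quadrature rule with $J$ nodes has positive weights, given
by explicit cosine sums, and is exact for degree below $J$ \cite{DR}. Real
roots of rational polynomials can be approximated in time polynomial in the
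degree, the bit length and the number of digits \cite{BPR}. Products of integer
polynomials, and the exponential function, can be computed in time quasi-linear
in the number of bits \cite{BZ}.

%===============================================================
\section{Quantities of Interest}\label{secQI}
%===============================================================

\paradot{Evidence}
Let $\ell_{ij}=\ell_{i+1}+\dots+\ell_j$, available from prefix sums. For
$q=0,1,2$ define matrices with indices $0,\dots,n$ by
\[
 A^{(q)}_{ij}=\int_U\mu^q\,e^{\ell_0(\mu)+\ell_{ij}(\mu)}d\mu\quad(i<j),
 \qquad A^{(q)}_{ij}=0\quad(i\ge j).
\]
Then $A=A^{(0)}$ holds the single segment evidences. With the matrix power
$A^k$ put
\[
 L_k=(A^k)_{0n},\qquad w_k=P(k)\Big/\binom{n-1}{k-1},\qquad E=\sum_kw_kL_k .
\]
We have $P(\v y|k)=L_k/\binom{n-1}{k-1}$, $P(\v y)=E$ and
$P(k|\v y)=w_kL_k/E$.

\paradot{Boundaries and regression curve}
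The \emph{profile at $k$} consists of the break probabilities
$P(\exists p:t_p=t\,|\,\v y,k)$ and the moments $\E[(\mu'_t)^q|\v y,k]$,
$q=1,2$, for all $t$. The moments give the regression curve and its variance.
The \emph{boundary table at $k$} is $B_{ph}=P(t_p=h|\v y,k)$. The boundary
estimates of \cite{Hutter} are the locations of its row maxima.

\begin{theorem}[All segment numbers]\label{thmAll}
Assume (S) and let $1\le K\le n$. For each range below, a deterministic
algorithm computes $P(\v y|k)$ with relative error $\eps$ for all $k$ in the
range, and the profile at any one $k$ in the range with absolute error $\eps$
per entry.
\begin{itemize}
\item[(a)] For $1\le k\le K$ it takes time $\tO(NK)$. This also includes the
boundary table at the chosen $k$, with relative error $\eps$.
\item[(b)] For $K\le k\le n$ it takes time $\tO(N(N/K)^{3/2})$.
\item[(c)] For $1\le k\le n$ it takes time $\tO(N^{8/5})$. For every prior
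$P(k)$ this yields $P(\v y)$ and all $P(k|\v y)$ with relative error $\eps$.
\end{itemize}
\end{theorem}

\begin{theorem}[Slowly decaying priors]\label{thmLin}
Assume (S) and $P(k+1)\ge n^{-D}P(k)$ for all $1\le k<n$. In time $\tO(n)$ a
deterministic algorithm computes
\begin{itemize}
\item $P(\v y)$ with relative error $\eps$, and the posterior of $k$ within
total variation $\eps$,
\item a number $\hat k$ with $P(\hat k|\v y)\ge(1-\eps)\max_kP(k|\v y)$,
\item the profile at $\hat k$ with absolute error $\eps$ per entry.
\end{itemize}
If $P(k)=1/n$, it also computes in time $\tO(n\sqrt{\hat k})$ a sparse matrix
that is entrywise within $\eps$ of the boundary table at $\hat k$.
\end{theorem}

The running time in Theorem~\ref{thmLin} depends on $M$ only through $\log M$.

%===============================================================
\section{Specific Models}\label{secSM}
%===============================================================

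\paradot{Gaussian model}
Let the noise have variance $\sigma^2$ and let the level prior be
${\cal N}(\nu,\rho^2)$ on the whole line. Put $Y=\max_t|y_t-\nu|/\rho$ and
$R=Y+C\sqrt{\log(n/\eps)}$ with a large constant $C$, and rescale
$[\nu-R\rho,\nu+R\rho]$ to $U$. In the original units, the level posterior of
any segment is Gaussian with mean within $Y\rho$ of $\nu$ and variance at most
$\rho^2$. So restricting the integrals to $U$ changes each $A^{(q)}_{ij}$ by at
most $\frac{\eps}{100n}A_{ij}$, which is within the error budget. The
log-densities are quadratic, and (S) holds with
\[ D=O(R^2),\qquad M=O(1+R^2\rho^2/\sigma^2). \]
If $Y$ and $\rho/\sigma$ are at most polylogarithmic in $n$, we get the table of
Section~\ref{secInt}. For its last row, $\rho/\sigma$ may be polynomial in $n$.
Errors in the regression curve are measured in units of $2R\rho$.

\paradot{Cauchy model}
Let the noise be Cauchy with scale $\sigma$. Let the level prior be Cauchy with
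location $\nu$ and scale $\rho$, truncated to $[\nu-R\rho,\nu+R\rho]$ with
$R\ge1$. The numerical routine of \cite{Hutter} uses this range with $R=25$.
For every real $y$, the function $\log(\sigma^2+(y-\mu)^2)$ is analytic in the
strip $|{\rm Im}\,\mu|\le\sigma/2$, where its derivative is at most $4/\sigma$
in modulus. The same holds for the prior with $\rho$ in place of $\sigma$.
Chebyshev interpolation \cite[Ch.~8]{Trefethen} therefore gives (S) with
\[
 D=O(R'\log(nR'/\eps)),\qquad M=O(R'),\qquad R'=R(1+\rho/\sigma).
\]
These bounds do not depend on the data, so outliers cost nothing extra.

%===============================================================
\section{The Evidence as a Function of the Segment Number}\label{secEv}
%===============================================================

We first show that an additional break never costs much. Let
$\kappa=D+1+\log(2D^2N)=\tO(1)$.

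\begin{lemma}\label{lemOcc}
For $i<j$, and in the last inequality for $i<h<j$,
\[
 |\log A_{ij}|\le2M(j-i),\qquad \max_Ue^{\ell_{ij}}\le e^\kappa A_{ij},\qquad
 A_{ij}\le e^\kappa A_{ih}A_{hj}.
\]
\end{lemma}
\begin{proof}
The first bound follows from $|\ell_{ij}|\le M(j-i)$ and
$\frac12\le\int e^{\ell_0}\le2$. By Markov's inequality, $\ell_{ij}$ is within
$1$ of its maximum on an interval of length $1/(2D^2N)$. With $\ell_0\ge-D$
this gives the second. The third follows from
$A_{ij}\le(\max e^{\ell_{ih}})A_{hj}$.
\end{proof}

\paradot{Charging for segments}
For $z>0$ let
\[ Z(z)=\sum_kL_kz^k,\qquad \pi_k(z)=L_kz^k/Z(z). \]
Thus $\pi(e^{-\theta})$ is the distribution of the segment number if each
segment is charged $\theta$. Let $H$ be the least concave majorant of
$k\mapsto\log L_k$ on $\{1,\dots,n\}$. We define the \emph{charge of $k$} as
\[ \theta_k=H(k+1)-H(k)\quad(k<n),\qquad \theta_n=-5N. \]

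\begin{lemma}[Every $k$ is visible at its charge]\label{lemVis}
For all $k$ we have $-5N\le\theta_k\le5N/k$ and
\[ \pi_k(e^{-\theta_k})\ \ge\ \frac{e^{-2\kappa-2\max\{\theta_k,0\}}}{4n^3}. \]
\end{lemma}
\begin{proof}
By Lemma~\ref{lemOcc}, $\log L_k$ and hence $H(k)$ lie in $[-2N,3N]$. This
gives $\theta_k\ge-5N$. For $k<n$, concavity gives
$k\theta_k\le H(k+1)-H(1)\le5N$.

Let $z=e^{-\theta_k}$. There are $k_1\le k\le k_2$ that both maximize $L_az^a$
over $a$. For $k<n$ take the ends of the edge of $H$ with slope $\theta_k$, and
for $k=n$ take $k_1=k_2=n$. Then $\pi_{k_1},\pi_{k_2}\ge1/n$, so we may assume
$k_1<k<k_2$.

Identify a segmentation with its set $S\subseteq\{1,\dots,n-1\}$ of inner
boundaries, and let $W(S)$ be the product of its segment evidences. Let $S$
have $k_1$ segments and $S'$ have $k_2$ segments. For $0<h<n$ exchange their
tails:
\begin{align*}
 S_h&=(S\cap[1,h))\cup\{h\}\cup(S'\cap(h,n)),\\
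 S'_h&=(S'\cap[1,h))\cup\{h\}\cup(S\cap(h,n)).
\end{align*}
Put $S_0=S'$ and $S_n=S$. The sizes of $S_h$ and $S_{h+1}$ differ by at most
one, so there is a first $h$ for which $S_h$ has exactly $k$ segments, and
$0<h<n$. Then $S'_h$ has $k_1+k_2-k+a$ segments with $a\in\{0,1,2\}$. By
Lemma~\ref{lemOcc},
\[
 W(S_h)W(S'_h)=W(S\cup\{h\})\,W(S'\cup\{h\})\ge e^{-2\kappa}W(S)W(S').
\]
We can recover $(S,S')$ from $(S_h,S'_h)$, the index $h$, and two bits that
tell whether $h\in S$ and whether $h\in S'$. Summing over $(S,S')$ therefore
gives
\[ L_{k_1}L_{k_2}\le4ne^{2\kappa}L_k\sum_{a=0}^2L_{k_1+k_2-k+a}. \]
Multiplying by $z^{k_1+k_2}/Z(z)^2$ we get
$n^{-2}\le4ne^{2\kappa}\pi_k\max\{1,z^{-2}\}$.
\end{proof}

%===============================================================
\section{Compressing the Single Segment Evidence}\label{secSS}
%===============================================================

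We now replace the continuum of levels by few levels per position. The square
root in the following lemma is the source of the exponent $3/2$ in
Theorem~\ref{thmAll}(b). The \emph{oscillation} of a function is its maximum
minus its minimum.

\begin{lemma}[Quadrature]\label{lemQ}
Let $V\subseteq U$ be an interval and $\Omega\ge1$. Fej\'er's rule
$(\mu_s,\omega_s)$ on $V$ with $O(D\sqrt\Omega\log(D\Omega/\delta))$ nodes
satisfies
\[
 \Big|\sum_s\omega_s\mu_s^qe^{g(\mu_s)}-\int_V\mu^qe^{g}\Big|
 \le\frac\delta2\int_Ve^g\qquad(q=0,1,2)
\]
for all polynomials $g$ of degree at most $D$ with oscillation at most $\Omega$
on $V$.
\end{lemma}
\begin{proof}
Map $V$ to $[-1,1]$ and assume $\max g=0$. The factor $\mu^q$ remains a
polynomial of degree at most $2$ with values in $[0,1]$. Let
$\gamma(\varphi)=g(\cos\varphi)$. Bernstein's inequality gives
$|\gamma^{(m)}|\le D^m\Omega$ on the real line. In the Taylor series of
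$\gamma(\varphi+{\rm i}\tau)$ at a real $\varphi$ the odd terms are imaginary.
So
\[
 {\rm Re}\,\gamma(\varphi+{\rm i}\tau)\le\Omega(\cosh D\tau-1)\le1
 \quad\mbox{for}\quad|\tau|\le a:=1/(D\sqrt\Omega).
\]
Shifting the contour in the Fourier integral shows that the $m$th Chebyshev
coefficient of $e^g$ is at most $2e^{1-am}$ in modulus. Hence $e^g$ is
uniformly within $2e^{1-aJ}/a$ of a polynomial of degree $J$. A positive rule
that is exact for degree $J+2$ thus has error at most $8e^{1-aJ}/a$. On the
other hand $\int e^g\ge1/(eD^2\Omega)$ by Markov's inequality. Choose $J$
accordingly.
\end{proof}

We use the lemma for $g=\ell_0+\ell_{ij}$, whose slope is at most $2D^2(N+D)$.
So nodes, weights and values may be rounded to floats if we replace $\delta/2$
by $\delta$.

\paradot{Tracks}
Fix a balanced binary tree whose nodes are intervals of $\{0,\dots,n\}$ and
whose leaves are single indices. Consider a node $[a,b]$ with children $[a,m]$
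and $[m+1,b]$. A \emph{track} $s$ of this node consists of a level
$\mu_s\in U$ and nonnegative vectors $u_s$ and $v_s$, supported on the left and
the right child respectively. It is \emph{active} at the positions $a<t\le b$.
A family of tracks defines
\[ \tilde A^{(q)}_{ij}=\sum_su_s(i)\,v_s(j)\,\mu_s^q,\qquad
   \tilde A=\tilde A^{(0)}. \]

\begin{lemma}[Compression]\label{lemTr}
Let $1\le\lambda\le\tO(N)$. In time $\tO(n\sqrt\lambda+\lambda)$ one can
compute tracks, at most $r=\tO(\sqrt\lambda)$ of them active at any position,
such that entrywise for $q=0,1,2$
\[
 \tilde A\le(1+\delta)A,\qquad
 |\tilde A^{(q)}-A^{(q)}|\le\delta A+e^{3\kappa-\lambda}(A+A^2+A^3).
\]
\end{lemma}
\begin{proof}
Every pair $i<j$ satisfies $a\le i\le m<j\le b$ for exactly one node, and then
$\ell_{ij}=\ell_{im}+\ell_{mj}$. We treat the nodes separately.

\emph{Pivots.} Let $x_i\in\mathbb R^{D+1}$ be the coefficient vector of
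$\ell_{im}$. Let $G$ be the identity matrix and scan $i=m,m-1,\dots,a$. If
$x_i^\top G^{-1}x_i>1$, call $i$ a left pivot and add $x_ix_i^\top$ to $G$.
Each pivot at least doubles $\det G$, and
$\det G\le(1+n\max\|x_i\|^2)^{D+1}$. So there are $\tO(1)$ pivots. Once $i$ has
been processed we have $x_i^\top G^{-1}x_i\le1$, whether or not $i$ is a pivot.
By Cauchy--Schwarz, $(x_i^\top\psi)^2\le\psi^\top G\psi$ for all $\psi$. With
$\psi=(\mu^d-\bar\mu^d)_{d=0}^D$ and $\mu,\bar\mu\in U$ this reads
\begin{equation}\label{piv}
 \big(\ell_{im}(\mu)-\ell_{im}(\bar\mu)\big)^2\le
 D+\sum_{\text{left pivots }h\ge i}\big(\ell_{hm}(\mu)-\ell_{hm}(\bar\mu)\big)^2.
\end{equation}
Right pivots are obtained in the same way from $\ell_{mj}$, $j=m+1,\dots,b$.
They satisfy the analogue of (\ref{piv}) with a sum over $h\le j$.

\emph{Cells.} For each pivot, with polynomial $\ell$, we cut $U$ into $O(D)$
intervals. Each is either \emph{rejected}, with $\ell\le\max_U\ell-\lambda$ on
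it, or \emph{accepted}, with $\ell\ge\max_U\ell-\lambda-1$ on it. To do so,
compute a dyadic $\ell^*$ within $\frac14$ of $\max_U\ell-\lambda-\frac12$ and
enclose the roots of $\ell-\ell^*$ in intervals of length at most $1/(8D^2N)$.
On these $|\ell-\ell^*|\le\frac14$, so either label is valid. The other
intervals are labeled by the sign of $\ell-\ell^*$. The common refinement over
all pivots has $\tO(1)$ cells. A cell is \emph{open for $i$} if all left pivots
$h\ge i$ accept it, and \emph{open for $j$} if all right pivots $h\le j$ accept
it.

\emph{Open cells.} If $V$ is open for both $i$ and $j$, then by (\ref{piv}) the
oscillation of $\ell_0+\ell_{ij}$ on $V$ is at most some $\Omega=\tO(\lambda)$.
For each cell $V$ and each node $\mu_s$ of the rule of Lemma~\ref{lemQ} on $V$,
create a track with
\[
 u_s(i)=\omega_se^{\ell_0(\mu_s)+\ell_{im}(\mu_s)}\,[V\mbox{ open for }i],\qquad
 v_s(j)=e^{\ell_{mj}(\mu_s)}\,[V\mbox{ open for }j].
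\]
Then $\tilde A^{(q)}_{ij}$ is within $\delta A_{ij}$ of the integral over the
cells that are open for both. This proves $\tilde A\le(1+\delta)A$. Each
position lies in $O(\log n)$ tree nodes, and the rule is computed once in time
$\tO(\lambda)$. This gives the bounds on $r$ and on the time.

\emph{Other cells.} Read $A_{ii}$ as $1$ in this paragraph. A left pivot
$h\ge i$ has $h<m$, since $\ell_{mm}=0$. On the cells that it rejects,
Lemma~\ref{lemOcc} gives $e^{\ell_{ih}}\le e^\kappa A_{ih}$ and
$e^{\ell_{hm}}\le e^{\kappa-\lambda}A_{hm}$. So they contribute at most
$e^{2\kappa-\lambda}A_{ih}A_{hm}A_{mj}$ to $A^{(q)}_{ij}$. Likewise the cells
rejected by a right pivot $h\le j$ contribute at most
$2e^{2\kappa-\lambda}A_{im}A_{mh}A_{hj}$, where the factor $2$ bounds
$\int e^{\ell_0}$ if $i=m$. On either side, different pivots give different
terms of $(A+A^2+A^3)_{ij}$. Since $3\le e^\kappa$, the claim follows.
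\end{proof}

The error term $A^2+A^3$ may be far larger than $A$. It will be harmless
because it counts segmentations with only one or two more breaks.

\paradot{Segment levels}
The level moments $A^{(q)}_{ij}/A_{ij}$ of any given segment take time $\tO(1)$
at error $O(\delta)$. Form the cells of the single polynomial $\ell_{ij}$ with
$\lambda=\kappa+\log(1/\delta)$. The rejected cells contribute at most
$\delta A_{ij}$ by Lemma~\ref{lemOcc}, and Lemma~\ref{lemQ} handles the others.

%===============================================================
\section{Efficient Solution for Many Segments}\label{secMany}
%===============================================================

\paradot{Stages}
Let $\Theta_0=\lceil2\kappa+(D+3)\log n+\log(1/\delta)+10\rceil=\tO(1)$. There
is one stage for each $\Theta=\Theta_0,2\Theta_0,4\Theta_0,\dots$ It has a
range $\cZ_\Theta$ of values of $z$, and a cap $d(I)$ for every tree node $I$:
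\[
\begin{array}{lll}
 \Theta=\Theta_0:\quad & \cZ_\Theta=[e^{-\Theta},e^{5N}], & d(I)=|I|,\\[.5ex]
 \Theta>\Theta_0: & \cZ_\Theta=[e^{-\Theta},e^{-\Theta/2}],\quad &
 d(I)=\lceil10M|I|/\Theta\rceil+17.
\end{array}
\]
We say that $k$ \emph{belongs} to the stage if $e^{-\theta_k}\in\cZ_\Theta$. By
Lemma~\ref{lemVis}, every $k$ belongs to a stage with
$\Theta\le\max\{\Theta_0,10N/k\}$, and for that stage
\begin{equation}\label{vis}
 \pi_k(e^{-\theta_k})\ge e^{-3\Theta}.
\end{equation}

\paradot{The reduced model}
Fix a stage and take the tracks of Lemma~\ref{lemTr} with
$\lambda=9\Theta+3\kappa$, so that $r=\tO(\sqrt\Theta)$. Call a segmentation
\emph{admissible} if every node $I$ contains at most $d(I)$ of its starting
points $t_0,\dots,t_{k-1}$. A \emph{$k$-sum} is an expression
$\sum_{\v t}\prod_{p=1}^kA^{(q_p)}_{t_{p-1}t_p}$ over some set of segmentations
with $k$ segments, where $q_p\in\{0,1,2\}$ may depend on $\v t$. Examples are
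$L_k$, and $L_k$ times any entry of the profile or the boundary table. The
\emph{reduced} $k$-sum uses $\tilde A^{(q)}$ and omits the inadmissible
segmentations.

\begin{lemma}\label{lemRed}
For every $z\in\cZ_\Theta$, reduction changes a $k$-sum by at most
$2n\delta L_k+\frac12e^{-6\Theta}z^{-k}Z(z)$.
\end{lemma}
\begin{proof}
Replace the factors one at a time. Both $A^{(q)}$ and $\tilde A^{(q)}$ lie
between $0$ and $(1+\delta)A$, and $(1+\delta)^n\le2$. By Lemma~\ref{lemTr} the
total change is at most
\begin{align*}
 &2\sum_{p=1}^k\Big(A^{p-1}\big[\delta A+e^{-9\Theta}(A+A^2+A^3)\big]
   A^{k-p}\Big)_{0n}\\
 &\qquad\le2n\delta L_k+2ne^{-9\Theta}(L_k+L_{k+1}+L_{k+2}).
\end{align*}
Since $z\ge e^{-\Theta}$, the last term is at most $2ne^{-7\Theta}z^{-k}Z(z)$.

Inadmissible segmentations exist only if $\Theta>\Theta_0$. Give each
segmentation the weight $Wz^{\#\text{segments}}$. If it has more than $d(I)$
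starting points in $I$, delete all of these except the first and the last. By
Lemma~\ref{lemOcc} the old weight is at most $e^{4M|I|}z^{d(I)-1}$ times the
new one. The map is at most $2^{|I|}$-to-one, and
$z^{d(I)-1}\le e^{-5M|I|-8\Theta}$. So the segmentations that violate the cap
at $I$ have total weight at most $e^{-8\Theta}Z(z)$. There are $2n+1$ nodes,
and passing to $\tilde A$ at most doubles a weight. Finally
$2ne^{-7\Theta}+(4n+2)e^{-8\Theta}\le\frac12e^{-6\Theta}$.
\end{proof}

\paradot{Transfer matrices}
For $0<t<n$ let $T_t(x)$ have a row for each track $s$ active at $t$, a column
for each track $s'$ active at $t+1$, and entries
\[ T_t(x)_{ss'}=[s=s']+x\,v_s(t)\,u_{s'}(t). \]
The first term continues a segment and the second places a boundary at $t$. Let
$T_0(x)$ be the row $(xu_s(0))_s$ and $T_n(x)$ the column $(v_s(n))_s$. A term
in the expansion of their product is a \emph{path}, i.e.\ a segmentation with
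one track for each segment. Hence
\[ T_0(x)\cdots T_n(x)=\sum_k(\tilde A^k)_{0n}x^k=:\tilde Z(x),
   \qquad \tilde Z(z)\le2Z(z). \]
If we multiply along the tree and truncate at degree $d(I)$ in each node $I$,
exactly the admissible paths remain.

\paradot{Multiplying polynomials}
The coefficients span a range exponential in $N$, so fixed-point multiplication
at a single scale would be too expensive. Inequalities between polynomials are
meant coefficientwise.

\begin{lemma}[cf.\ \cite{vdH}]\label{lemMul}
Let $f,g$ have degree at most $d$ and nonnegative float coefficients, and let
$1\le d,\lambda\le\tO(N)$. In time $\tO(d\lambda)$ one can compute a polynomial
$h$, with mantissas of $\tO(\lambda)$ bits, such that $0\le h\le fg$ and
$h(z)\ge(1-e^{-\lambda})f(z)g(z)$ for all $z>0$.
\end{lemma}
\begin{proof}
Assume $f,g\ne0$. Let $F$ be the least concave majorant of the points
$(i,\lceil\log_2f_i\rceil)$ with $f_i>0$, and define $G$ likewise. The concave
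function $\Phi(k)=\max_{i+j=k}(F(i)+G(j))$ is obtained by merging their slopes.
It satisfies $2^{\Phi(k)}z^k\le4f(z)g(z)$ for all $z>0$.

For a slope $\tau$ let $F_\tau(i)=F(i)-\tau i-\max_{i'}(F(i')-\tau i')$, and
define $G_\tau$ and $\Phi_\tau$ likewise. Then
$\Phi_\tau(k)=\max_{i+j=k}(F_\tau(i)+G_\tau(j))$. Fix an integer $b\ge1$ and
let $J_\tau$ be the interval $\{k:\Phi_\tau(k)\ge-b\}$.

The scaled coefficients $f_i2^{F_\tau(i)-F(i)}$ are at most
$2^{F_\tau(i)}\le1$. Approximate them from below by nonnegative multiples of
$2^{-2b}$ with error at most $2^{1-2b}$. Do the same for $g$, multiply exactly,
and undo the scaling, rounding down to $O(b)$ bits. For $k\in J_\tau$ this
underestimates $(fg)_k$ by $O(d\,2^{-b}2^{\Phi(k)})$.

Only the indices with $F_\tau(i)\ge-2b$ take part. They form an interval which,
shifted by a maximizer of $G_\tau$, lies in $\{\Phi_\tau\ge-2b\}$. By concavity
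this set has $O(|J_\tau|)$ elements. The same holds for $g$. So the
coefficients in $J_\tau$ cost time $\tO(b|J_\tau|)$.

Each $k$ lies in $J_\tau$ for a supporting slope $\tau$ of $\Phi$ at $k$. Find
these intervals by binary search and select a minimal subcover. It covers each
$k$ at most twice, so the total time is $\tO(bd)$. Summing the errors gives
$f(z)g(z)-h(z)\le O(d^22^{-b})f(z)g(z)$. Take $b=O(\lambda+\log d)$.
\end{proof}

\begin{lemma}[Evidences]\label{lemUp}
Stage $\Theta$ yields numbers $\check L_k\ge0$ such that for all $k$ and all
$z\in\cZ_\Theta$
\begin{equation}\label{up}
 (1-4n\delta)L_k-e^{-6\Theta}z^{-k}Z(z)\ \le\ \check L_k\ \le\ (1+2n\delta)L_k.
\end{equation}
It takes time $\tO(n)$ if $\Theta=\Theta_0$ and $\tO(N\Theta^{3/2})$ otherwise.
If $k$ belongs to the stage, then $\check L_k$ has relative error $O(n\delta)$.
\end{lemma}
\begin{proof}
Form the truncated products from the leaves to the root. Each inner node needs
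at most $r^3$ products of polynomials. Call $I$ \emph{small} if
$\Theta>\Theta_0$ and $M|I|\le\Theta$. Then $d(I)\le27$ and we multiply
directly in floats. At the other nodes we use Lemma~\ref{lemMul} with
$\lambda=8\Theta$. One product then costs $\tO(d(I)\Theta)$, which is
$\tO(|I|)$ in the first stage and $\tO(M|I|)$ in the others. Summing over the
tree gives $\tO(nr^3)$ and $\tO(Nr^3)$ respectively.

All results are rounded down to floats, with relative loss at most $\delta$ per
node. Let $f^*$ be an entry of the exact product over $I$, let $f\le f^*$ be
its truncated version, and let $\check f$ be the computed one. We claim
\[
 0\le f-\check f\le(|I|-1)\delta f+\xi
\]
for a polynomial $\xi\ge0$ with $\xi(z)\le(|I|-1)e^{-8\Theta}f^*(z)$ for all
$z>0$. Leaves are exact. At an inner node,
$0\le f_1f_2-\check f_1\check f_2\le(f_1-\check f_1)f_2+f_1(f_2-\check f_2)$
shows that the children contribute $|I|-2$ units of each kind of error.
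Rounding adds one unit of the first kind, and Lemma~\ref{lemMul} one of the
second. Sums and truncation preserve the bounds, so the claim holds.

At the root, $f_k$ is the reduced $L_k$, so $f_k\le(1+\delta)^nL_k$. Also
$\xi_k\le z^{-k}\xi(z)\le2ne^{-8\Theta}z^{-k}Z(z)$. With Lemma~\ref{lemRed}
this gives (\ref{up}). The last statement follows from (\ref{vis}).
\end{proof}

\begin{lemma}[Profile]\label{lemDown}
Suppose all stages up to some value have been run and $k$ belongs to one of
them. Then the profile at $k$ can be computed with error $O(n\delta)$ within
the time bound of the last stage.
\end{lemma}
\begin{proof}
\emph{Finding $z$.} We do not know $\theta_k$, so we search. In each stage put
$\check Z(z)=\sum_a\check L_az^a$ and $\check\pi_k(z)=\check L_kz^k/\check
Z(z)$. Summing (\ref{up}) gives $Z/2\le\check Z\le2Z$ on $\cZ_\Theta$. If
$\check L_k>0$, then $\log\check\pi_k$ is concave and $n$-Lipschitz in
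$\log z$. So bisection maximizes $\check\pi_k$ over $\cZ_\Theta$ within a
factor $2$ in time $\tO(n)$. By (\ref{vis}), in the stage to which $k$ belongs
this finds a $z$ with $\check\pi_k(z)\ge e^{-3\Theta}/8$. Take any stage and
$z\in\cZ_\Theta$ with this property. Then
$\pi_k(z)\ge\check\pi_k(z)/4\ge e^{-4\Theta}$. By Lemma~\ref{lemRed} every
reduced $k$-sum has error $O(n\delta)L_k$. So it suffices to compute the
profile of the reduced model.

\emph{Normalizing.} Compute the columns $\beta_t=T_t(z)\cdots T_n(z)$ in
floats, put $\beta_{n+1}=1$, and remove the states at which $\beta_t$ vanishes.
Let
\[ \Pi_t(x)={\rm diag}(\beta_t)^{-1}\,T_t(zx)\,{\rm diag}(\beta_{t+1}). \]
The rows of $\Pi_t(1)$ sum to one. So the $\Pi_t$ define a Markov chain $\Pz$,
under which a path has probability proportional to its weight times
$z^{\#\text{segments}}$. We have to condition it on the event $\cal A$ that the
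path is admissible and has $k$ segments. We know that
$\Pz({\cal A})\ge e^{-4\Theta}/4$.

\emph{Two passes.} Let $X_I(s,s',a)$ be the coefficient of $x^a$ in entry
$(s,s')$ of the truncated product of the $\Pi_t$ over $I$. These are computed
from the leaves upward. Then put $Y_{\rm root}(a)=[a=k]$ and go down. For a
node $I$ with children $I_1,I_2$ let
\begin{align*}
 Y_{I_1}(s,s'',a)&=\sum_{s',a'}X_{I_2}(s'',s',a')\,Y_I(s,s',a+a'),\\
 Y_{I_2}(s'',s',a)&=\sum_{s,a'}X_{I_1}(s,s'',a')\,Y_I(s,s',a+a'),
\end{align*}
where every $Y$ is set to zero above the cap of its node. By induction,
$Y_I(s,s',a)$ is the total weight of the ways to complete an admissible piece
of path, which crosses $I$ from $s$ to $s'$ with $a$ starting points, to a path
in $\cal A$. All $X$ and $Y$ lie in $[0,1]$. At the leaf $t$, the product
$X_{\{t\}}(s,s',a)Y_{\{t\}}(s,s',a)$ is the probability that $\cal A$ occurs
and step $t$ is $(s,s',a)$. Sum it with the factor $a$ or $\mu_s^q$ and divide
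by $\Pz({\cal A})$. This gives the break probability and the moments at $t$.

\emph{Precision.} At small nodes we use floats. At the others we round to fixed
point and multiply integer polynomials exactly. All operands are nonnegative
and at most one. So if each operand $x$ has error at most $\alpha x+\alpha'$,
with $\alpha,\alpha'\le1$, each result has such an error with $\alpha$ and
$\alpha'$ multiplied by $O(Nr)$. There are $O(\log n)$ levels. Mantissas of
$\tO(1)$ bits and fixed-point numbers of $\tO(\Theta)$ bits therefore give
$\alpha\le\delta$ and $\alpha'\le\delta e^{-4\Theta}/r^2$ at the leaves, which
suffices. The cost per node is as in Lemma~\ref{lemUp}.
\end{proof}

%===============================================================
\section{Efficient Solution for Few Segments}\label{secFew}
%===============================================================

For small $k$ the charge can be large. Here we keep the left and right
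recursions of \cite{Hutter} and speed up the multiplication by $A$.

\begin{lemma}[cf.\ \cite{CDY}]\label{lemBF}
Let $g_1,\dots,g_b$, $b\le n$, be polynomials of degree at most $D$ with
coefficients of $\tO(1)$ bits and $|g_{i+1}-g_i|\le M$ on $U$. Let $\mu_s$ be
$\tO(bM)$ points of $U$. Then the matrix $G_{si}=e^{g_i(\mu_s)}$ and its
transpose can be applied to a nonnegative vector in time $\tO(bM)$, with
relative error $\delta$ in each entry.
\end{lemma}
\begin{proof}
Let $x\ge0$ and take a balanced binary tree on $\{1,\dots,b\}$. For a node $I$
let $g_I$ be its first polynomial and $F_I=\sum_{i\in I}x_ie^{g_i}$. For
$i\in I$ the polynomial $g=g_i-g_I$ is bounded on $U$ by $B=M|I|$. Repeated use
of Markov's inequality gives, for $\mu\in U$ and complex $\zeta$ with
$|\zeta|\le1/(4D^2B)$,
\[ |g(\mu+\zeta)-g(\mu)|\le B(e^{2D^2|\zeta|}-1)\le1. \]
Cut $U$ into $\lceil16D^2B\rceil$ equal cells. On a cell, $F_Ie^{-g_I}$ stays
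within a factor $e$ of its value at the center. On the disc of radius four cell
lengths around the center, its modulus is at most $e$ times that value. By
Cauchy's estimate, interpolation at $J$ Chebyshev points of the cell has
relative error at most $e^23^{-J}$. The absolute interpolation weights sum to
at most $J$, so relative errors in the interpolated values grow by a factor of
at most $e^2J$.

Store $F_I$ at the interpolation points of all its cells. Each stored value is
obtained by evaluating the two children through interpolation and adding.
Finally evaluate the root at the $\mu_s$. The relative error is
$(e^2J)^{O(\log n)}3^{-J}$, which is at most $\delta/2$ for some $J=\tO(1)$.

This procedure is a linear circuit of size $\tO(bM)$ that does not depend on
$x$. Inserting unit vectors shows that its matrix equals $G$ up to relative
error $\delta/2$ in each entry. Reversing all edges gives a circuit for the
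transpose. If every interpolation weight is replaced by its bound $J$, the
matrix of the circuit is at most $(eJ)^{O(\log n)}G$. So in both directions
$\tO(1)$ bits keep the relative rounding error below $\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmAll}(a)]
Consider a tree node with children $[a,m]$ and $[m+1,b]$. For
$a\le i\le m<j\le b$ the oscillation of $\ell_0+\ell_{ij}$ on $U$ is at most
$2D+2M(b-a)$. Lemma~\ref{lemQ} with $V=U$ gives one rule with
$\tO(\sqrt{M(b-a)})$ nodes such that
\[
 \Big|A^{(q)}_{ij}-\sum_se^{\ell_{im}(\mu_s)}\cdot
 \omega_s\mu_s^qe^{\ell_0(\mu_s)}\cdot e^{\ell_{mj}(\mu_s)}\Big|\le\delta A_{ij}.
\]
Lemma~\ref{lemBF} applies to the two outer factors. Summing over the tree, we
can compute $A^{(q)}x$ for $x\ge0$ with entrywise error $O(\delta)Ax$ in time
$\tO(N)$, and likewise for the transpose.

Let $\v L_p$ be row $0$ and $\v R_p$ be column $n$ of $A^p$. We obtain them for
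all $p\le K$ in time $\tO(NK)$ with relative error $O(n\delta)$. This gives
$L_k$ and $B_{ph}=(\v L_p)_h(\v R_{k-p})_h/L_k$, and summing over $p$ gives the
break probabilities. Let $m_t=\E[(\mu'_t)^q|\v y,k]$ and $m_0=0$. As in
\cite{Hutter}, add the segments that start at $t$ and remove those that end
there:
\[
 m_{t+1}-m_t=\frac1{L_k}\sum_{p=1}^k\Big[(\v L_{p-1})_t(A^{(q)}\v R_{k-p})_t
 -(\v L_{p-1}A^{(q)})_t(\v R_{k-p})_t\Big].
\]
With $A$ in place of $A^{(q)}$, the positive and the negative part are
probabilities. So each increment has error $O(n\delta)$, and each $m_t$ has
error $O(n^2\delta)$.
\end{proof}

%===============================================================
\section{The Algorithm}\label{secAlg}
%===============================================================

Table~\ref{tabAlg} collects the steps. We now finish the proofs.

\begin{table}[ht]
\caption{Outline of the algorithms}\label{tabAlg}
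\begin{tabbing}
\hspace{2em}\=\kill
{\bf Stage($\Theta$)}\\
\> build the tracks with $\lambda=9\Theta+3\kappa$ (Lemma~\ref{lemTr});\\
\> multiply $T_0(x)\cdots T_n(x)$ along the tree with caps $d(I)$
   (Lemma~\ref{lemUp});\\
\> return the coefficients $\check L_1,\dots,\check L_n$;\\[1ex]
{\bf AllEvidences()}\\
\> $K=\min\{n,\lceil N^{3/5}\rceil\}$;\\
\> for $k\le K$ compute $L_k$ by the recursion of Section~\ref{secFew};\\
\> run Stage($\Theta$) for $\Theta=\Theta_0,2\Theta_0,\dots$ up to
   $\max\{\Theta_0,10N/K\}$;\\
\> for $k>K$ take the largest $\check L_k$ over all stages;\\[1ex]
{\bf FastRegression()}\\
\> run Stage($\Theta_0$); $\check E=\sum_kw_k\check L_k$;
   $\hat k=\arg\max_kw_k\check L_k$;\\
\> compute the profile at $\hat k$ (Lemma~\ref{lemDown});
\end{tabbing}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thmAll}(b,c)]
Run all stages with $\Theta\le\max\{\Theta_0,10N/K\}$. This takes time
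$\tO(N(N/K)^{3/2})$, and every $k\ge K$ belongs to one of them. By (\ref{up})
no stage overestimates $L_k$ by more than a factor $1+2n\delta$. So the largest
$\check L_k$ has relative error $O(n\delta)$. Lemma~\ref{lemDown} gives the
profile, which proves (b). For (c) combine (a) and (b) with
$K=\lceil N^{3/5}\rceil$. If this exceeds $n$, use (a) alone with $K=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmLin}]
\emph{Evidence and profile.} The assumption on the prior gives
$w_{k+1}\ge n^{-D-1}w_k$. Suppose $k$ does not belong to the first stage. Then
$\theta_k>\Theta_0$ and $k<n$. The edge of $H$ with slope $\theta_k$ has a
right end $k_2>k$, and $L_{k_2}\ge e^{\Theta_0(k_2-k)}L_k$. Hence
\[ w_kL_k\le(n^{D+1}e^{-\Theta_0})^{k_2-k}\,w_{k_2}L_{k_2}\le\delta E. \]
By Lemma~\ref{lemUp}, the first stage alone therefore gives
$\sum_kw_k|\check L_k-L_k|=O(n\delta)E$ in time $\tO(n)$. This yields the
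evidence and the posterior of $k$. Since $\max_kw_kL_k\ge E/n$, the maximizer
$\hat k$ of $w_k\check L_k$ is a mode up to a factor $1-O(n^2\delta)$. In
particular $w_{\hat k}L_{\hat k}>\delta E$. So $\hat k$ belongs to the first
stage and Lemma~\ref{lemDown} applies.

\emph{Boundary table.} Let $P(k)=1/n$. We use the first stage, in which all
paths are admissible, with $z=\hat k/(n-\hat k+1)\in\cZ_{\Theta_0}$. Put
$b_a=\binom{n-1}{a-1}z^a$. The ratio $b_{a+1}/b_a$ is at most $\hat k/a$ for
$a\ge\hat k$ and at least $\hat k/a$ for $a<\hat k$. Moreover $\pi_a(z)$ is
proportional to $b_aP(a|\v y)$, and $P(a|\v y)\le2P(\hat k|\v y)$. With
$d=|a-\hat k|$ we get
\[ \pi_a(z)\le2\pi_{\hat k}(z)\exp\Big(-\frac{d(d-1)}{2(\hat k+d)}\Big). \]
Hence $\pi_{\hat k}(z)\ge1/(2n)$, and by Lemma~\ref{lemRed} it suffices to
compute the table of the chain $\Pz$ given $\hat k$ segments. This event has
probability at least $1/(8n)$. Let $\zeta=\delta/(n^3r)$. Since
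$\Pz(a\mbox{ segments})\le4\pi_a(z)$, the segment numbers of probability at
least $\zeta/n$ lie in a window of length $W=\tO(\sqrt{\hat k})$.

Propagate from left to right the joint law of the current track and the number
of segments begun. Round down, and drop the entries below $\zeta$. The total
mass lost is $O(n^2r\zeta)$. Fix a position and a track, and let $a^*$ be the
most likely number of further segments. It has conditional probability at least
$1/n$. If the count $p$ survives, then by the Markov property the total
$p+a^*$ has probability at least $\zeta/n$. So at most $W$ counts survive per
position and track, and the pass takes time $\tO(nW)$. It yields a sparse
approximation of $\alpha_{ph}=\Pz(t_p=h)$. The same pass for the reversed chain
yields the probability $\alpha'_{ph}$ that $h$ is a boundary followed by
exactly $p$ segments.

The probability $\gamma_h$ of a boundary at $h$ is obtained in floats by one
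pass without counts. Given a boundary at $h$, past and future are independent,
because the coefficient of $x$ in $T_h(x)$ has rank one. So for $0<h<n$ with
$\gamma_h>0$,
\[ \Pz(t_p=h,\ \hat k\mbox{ segments})
   =\alpha_{ph}\,\alpha'_{\hat k-p,h}/\gamma_h . \]
Since $\alpha_{ph},\alpha'_{\hat k-p,h}\le\gamma_h$, this has error
$O(n^2r\zeta)$. After division by $\Pz(\hat k\mbox{ segments})$ the error is
$O(\delta)$.
\end{proof}

%===============================================================
\section{Limitations \& Outlook}\label{secOut}
%===============================================================

Our bounds are asymptotic. The hidden polynomial has high degree, and we have
not implemented the algorithms, so we make no claim about the data size at
which they overtake the cubic recursion.

Theorem~\ref{thmAll} depends polynomially on $M$, which bounds how strongly one
observation can favor one level over another. Its gain therefore disappears at
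very low noise. Theorem~\ref{thmLin} does not have this weakness, but it
excludes a hard cutoff $k_{max}<n$, for which Theorem~\ref{thmAll} has to be
used. Log-densities with kinks, such as that of Laplace noise, and
vector-valued levels are not covered by the subquadratic bounds.

We do not know whether the exponent $8/5$ is optimal. The factor
$\Theta^{3/2}$ comes from multiplying $r\times r$ matrices in $r^3$ steps,
which is the first place to look for an improvement. It is also open whether
the row maxima of the boundary table can be found in near-linear time without
computing the table.

%===============================================================
\section{Summary}\label{secSum}
%===============================================================

For smooth models with a scalar level and polylogarithmic $D$ and $M$, the
evidences of all segment numbers can be computed to high relative accuracy in
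time $\tO(n^{8/5})$ instead of $O(n^3)$. The break probabilities and regression
curve for one segment number are included. For slowly decaying priors,
including the uniform one, the evidence, the posterior of the segment number in
total variation, and the profile at an approximate mode take time $\tO(n)$.
Both results rest on two facts: every segment number is visible at its own
charge $\theta$, and at that charge $\tO(1+\sqrt{\max\{\theta,0\}})$ levels per
position describe the model.

\end{document}
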